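# Characterization and Complexity of Strongly Uncontrollable Network Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected graph is strongly uncontrollable if its Laplacian has simple spectrum and yet no set of leaders sharing one control signal makes the consensus dynamics controllable. Aguilar gave a sufficient condition for this property in twin graphs, where at most two vertices lie outside twin pairs. We replace it with a necessary and sufficient condition for all connected graphs on $n\ge3$ vertices with simple Laplacian spectrum. The condition can be tested in polynomial time when $O(\log n)$ vertices are unpaired. Our main result is that recognizing strongly uncontrollable graphs is coNP-complete, even when at most $n^\varepsilon$ vertices are unpaired, for any fixed $\varepsilon>0$. Under the exponential time hypothesis, there is a constant $C$ such that no polynomial-time test exists even for $(\log n)^C$ unpaired vertices. We also show that strongly uncontrollable twin graphs exist for every $n\ge8$, which settles Aguilar's conjecture on the existence of twin graphs.

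## I. Introduction

The controllability of a consensus network depends on its topology and on the choice of leaders. Symmetries and equitable partitions explain why particular choices fail [3]. Aguilar and Gharesifard [2] found that, when all leaders receive the same signal, *every* choice may fail although the Laplacian eigenvalues are distinct. Connected graphs with this behavior are called *strongly uncontrollable*. In a related direction, Olshevsky [4] proved that finding a sparsest input vector that makes a given matrix controllable is NP-hard. His input vectors have real entries, so a feasible one exists whenever the spectrum is simple. For a broadcast signal the input vector is binary, and feasibility itself is in question.

The closest earlier work is that of Aguilar [1], on *twin graphs*. These have simple Laplacian spectrum and $\lfloor (n-1)/2\rfloor$ pairs of twin vertices. His main result [1, Thms. IV.1, IV.2] says that a twin graph is strongly uncontrollable if its twin quotient has an almost equitable partition of a prescribed form. This is also the condition reported in the recent survey [5]. By enumeration, Aguilar found that strongly uncontrollable graphs exist for $8\le n\le12$ and not for $n\le7$. He conjectured that twin graphs exist for all $n\ge7$.

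We ask whether strong uncontrollability can be described exactly, and how far beyond twin graphs an efficient description can reach. Call a vertex *unpaired* if it has no twin. Our contributions are the following.

1. For connected graphs with simple Laplacian spectrum and $n\ge3$, we give an exact criterion whose cost is exponential only in the number of unpaired vertices (Theorem III.1). It implies both theorems of [1], and neither of their hypotheses is necessary for a twin graph to be strongly uncontrollable.
2. Strongly uncontrollable twin graphs exist for every $n\ge8$ (Theorem III.2).
3. Recognizing strongly uncontrollable graphs is coNP-complete (Theorem IV.2). Hence, unless NP = coNP, no polynomial-size certificate that is checkable in polynomial time, such as a vertex partition, accounts for all of them.
4. The problem remains coNP-complete with at most $n^\varepsilon$ unpaired vertices. Under the exponential time hypothesis, the logarithmic range in which our criterion is efficient is optimal up to the power of the logarithm (Theorem V.1).

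The criterion is a short extension of the computation in [1]. Most of the work lies in the hardness proof, where prescribed eigenvectors must be realized in an unweighted graph without creating repeated eigenvalues or further obstructions to control.

Section II collects the tools. Section III contains the criterion and the results on twin graphs, and Section IV proves the main result. Section V studies the addition of twin pairs. One technical proof is deferred to the Appendix.

## II. Preliminaries

### A. Notation

Graphs are finite, simple and unweighted, and $L=L(G)$ is the Laplacian matrix. We write $e$ for the all-ones vector and $e_u$ for a standard basis vector. To *join* two disjoint vertex sets is to insert all edges between them.

Let $\sigma(G)$ be the multiset of eigenvalues of $L$ on $e^\perp$. If $G$ has $n$ vertices, then $\sigma(G)\subset[0,n]$. It contains $0$ exactly when $G$ is disconnected, and $n$ exactly when the complement is disconnected. The spectrum of a graph always means its Laplacian spectrum.

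By the Popov–Belevitch–Hautus (PBH) test, $(L,b)$ is controllable if and only if no eigenvector of $L$ is orthogonal to $b$.

**Definition II.1** ([1], [2]). A graph is *strongly uncontrollable* if it is connected, has simple spectrum, and $(L,b)$ is uncontrollable for all $b\in\{0,1\}^n$.

### B. Almost equitable partitions and modules

A vertex partition $\pi$ is an *almost equitable partition* (AEP) if, for any distinct cells $C,C'$, all vertices of $C$ have equally many neighbors in $C'$. Equivalently, the vectors that are constant on cells form an $L$-invariant subspace [7]. The matrix of $L$ on this subspace is the *quotient Laplacian* $L_\pi$. It is self-adjoint for the inner product weighted by the cell sizes.

A vertex set $Y$ is a *module* if each outside vertex is adjacent to all of $Y$ or to none of it. Suppose that $Y$ has $d$ outside neighbors. Then the vectors supported on $Y$ with sum zero form an invariant subspace, on which $L$ acts as $L(G[Y])+dI$. Its spectrum is $\sigma(G[Y])+d$.

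A *twin pair* is a module $\{u,v\}$. Its *Faria eigenvector* $e_u-e_v$ has eigenvalue $d+2$ if the pair is adjacent, and $d$ otherwise. A binary vector $b$ *splits* the pair if $b_u\ne b_v$.

Finally, let $K$ be self-adjoint for an inner product $\sum_i\omega_ix_ix_i'$ with positive weights, and let $x_j$ be an orthonormal eigenbasis with eigenvalues $\lambda_j$. Let $\phi$ be the characteristic polynomial of $K$, and $\psi$ that of $K$ with row and column $g$ deleted. Cramer's rule gives

$$
\frac{\psi(t)}{\phi(t)}=\sum_j\frac{\omega_g\,x_j(g)^2}{t-\lambda_j}. \tag{1}
$$

## III. Twin Graphs

Let $G$ be connected with simple spectrum. Different Faria eigenvectors are then orthogonal, so the twin pairs are disjoint. Let $R$ be the set of unpaired vertices. The twin pairs and the singletons of $R$ form an AEP $\pi^*$, the *twin partition*.

Call an eigenvector *reduced* if it is orthogonal to $e$ and constant on each twin pair. Up to scaling, every eigenvector is $e$, a Faria eigenvector, or reduced. For $s\in\{\pm1\}^R$, let $\tilde s$ be the vector on $\pi^*$ that equals $s$ on $R$ and $0$ on the twin pairs.

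**Theorem III.1.** *Let $G$ be connected with $n\ge3$ vertices and simple spectrum. Put $K=L_{\pi^*}$ and $m=|\pi^*|$. The following are equivalent.*

1. *$G$ is strongly uncontrollable.*
2. *For every $s\in\{\pm1\}^R$, some reduced eigenvector $x$ satisfies $\sum_{u\in R}s_ux_u=0$.*
3. *For every $s\in\{\pm1\}^R$, $\det[\,e,\ \tilde s,\ K\tilde s,\ \dots,\ K^{m-2}\tilde s\,]=0$.*

*In particular, strong uncontrollability can be decided in time $2^{|R|}n^{O(1)}$.*

*Proof.* A binary vector that fails to split some twin pair is orthogonal to a Faria eigenvector. So let $b$ split every pair, and put $s_u=2b_u-1$ for $u\in R$. Every sign vector arises in this way. For reduced $x$,

$$
2\langle x,b\rangle=\langle x,2b-e\rangle=\sum_{u\in R}s_ux_u .
$$

If $b\perp e$, then $b=0$, and $b$ is also orthogonal to a reduced eigenvector (one exists since $m\ge2$). The PBH test now shows that 1 and 2 are equivalent.

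Expand $\tilde s$ in the eigenbasis of $K$. By the Vandermonde formula, the determinant in 3 is a nonzero multiple of $\prod_x\sum_{u\in R}s_ux_u$, where $x$ runs over the $m-1$ reduced basis vectors. Hence 2 and 3 are equivalent. ∎

**Corollary III.1.** *Let $G$ be a connected twin graph with $n\ge3$.*

1. *If $n$ is odd and $R=\{z\}$, then $G$ is strongly uncontrollable if and only if some reduced eigenvector vanishes at $z$.*
2. *If $n$ is even and $R=\{z,z'\}$, then $G$ is strongly uncontrollable if and only if there are reduced eigenvectors $x,x'$, possibly equal, with $x_z=x_{z'}$ and $x'_z=-x'_{z'}$.*

**Remark III.1.** The hypotheses of [1, Thms. IV.1, IV.2] amount to an AEP of $G$ that is strictly coarser than $\pi^*$ and has $R$ as a cell. Such a partition gives a reduced eigenvector with sum zero on each cell, and another that is constant on each cell. Both theorems therefore follow from Corollary III.1.

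The partition need not exist, as the next example shows for odd $n$.

**Example III.1.** Let $G_{15}$ consist of pairs $C_1,\dots,C_7$ and a vertex $z$. The pairs $C_1,C_2,C_3,C_6$ are adjacent and the others are not. Join $C_i$ to $C_j$ for

$$
ij\in\{12,13,15,17,24,36,37,57,67\},
$$

and join $z$ to $C_5,C_6,C_7$. The Faria eigenvalues are $10,6,8,2,5,7,9$. In the order $C_1,\dots,C_7,z$, the quotient Laplacian is

$$
\begin{bmatrix}
8&-2&-2&0&-2&0&-2&0\\
-2&4&0&-2&0&0&0&0\\
-2&0&6&0&0&-2&-2&0\\
0&-2&0&2&0&0&0&0\\
-2&0&0&0&5&0&-2&-1\\
0&0&-2&0&0&5&-2&-1\\
-2&0&-2&0&-2&-2&9&-1\\
0&0&0&0&-2&-2&-2&6
\end{bmatrix}.
$$

Its characteristic polynomial is $t(t-4)g(t)$, where

$$
g=t^6-41t^5+663t^4-5327t^3+21808t^2-40528t+21600 .
$$

The polynomial $g$ changes sign on each of $(0,1)$, $(4,5)$, $(5,6)$, $(8,9)$, $(10,11)$ and $(11,12)$. Thus $G_{15}$ has simple spectrum. The eigenvector $(1,1,-1,-1,2,-2,0,0)$, with eigenvalue $4$, vanishes at $z$. So $G_{15}$ is strongly uncontrollable.

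Consider any AEP that coarsens $\pi^*$ and has $\{z\}$ as a cell. Adjacency to $z$ separates $C_1,\dots,C_4$ from $C_5,C_6,C_7$. Counting neighbors across this division separates $C_1,C_3$ from $C_2,C_4$, and $C_5,C_6$ from $C_7$. Adjacency to $C_2\cup C_4$ then separates $C_1$ from $C_3$. Finally, adjacency to $C_1$ separates $C_2$ from $C_4$, and $C_5$ from $C_6$. The partition is therefore $\pi^*$ itself. □

To reach every order, we use a construction that adds eight vertices.

**Lemma III.1.** *Let $Y$ have $k\ge1$ vertices, and suppose that $\sigma(Y)$ consists of distinct numbers in $(0,k)$. Add pairs $A,B,B',A'$, of which exactly $B$ and $A'$ are adjacent pairs. Join $A$ to $B$, $B$ to $B'$, $B'$ to $A'$, and $Y$ to $B\cup B'$. The resulting graph $\widehat Y$ is strongly uncontrollable, and $\sigma(\widehat Y)\subset(0,k+8)$.*

*Proof.* The module $Y$ contributes the eigenvalues $\sigma(Y)+4\subset(4,k+4)$. The four pairs contribute $2,4,k+4,k+6$. The quotient on the five modules splits into parts that are odd and even under $A\leftrightarrow A'$, $B\leftrightarrow B'$. Their matrices are

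$$
\begin{bmatrix}2&-2\\-2&k+6\end{bmatrix},\qquad
\begin{bmatrix}2&-2&0\\-2&k+2&-k\\0&-4&4\end{bmatrix}.
$$

Their characteristic polynomials are $f-8$ and $tf$, where $f=t^2-(k+8)t+2k+16$. We have $f(0)>8$, $f(2)=4$, $f(4)=-2k$ and $f(t)=f(k+8-t)$. Hence the four nonzero roots lie one each in $(0,2)$, $(2,4)$, $(k+4,k+6)$ and $(k+6,k+8)$, and the spectrum is simple.

An odd eigenvector is reduced and vanishes on all unpaired vertices, so Theorem III.1 applies. ∎

**Theorem III.2.** *For every $n\ge8$ there is a strongly uncontrollable twin graph on $n$ vertices. For even $n\ge10$, it can be chosen to violate the hypothesis of [1, Thm. IV.1].*

*Proof.* The case $n=8$ is in [1]. For odd $n\ge9$ we construct such a graph $G_n$ with the extra property $\sigma(G_n)\subset(0,n)$. By Lemma III.1 we may put $G_{n+8}=\widehat{G_n}$, so four initial graphs suffice. Take $G_9=\widehat{K_1}$, and $G_{15}$ from Example III.1.

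For $G_{11}$ we use the example of [1]. It has pairs $A,B,B',A',C$, of which $B$ and $A'$ are adjacent pairs, and a vertex $z$. Join $A$ to $B$, $A'$ to $B'$, and $z$ to $B\cup B'\cup C$. The Faria eigenvalues are $1,\dots,5$. The twin quotient has characteristic polynomial

$$
t(t^2-5t+2)(t^3-12t^2+37t-22),
$$

and these factors are irreducible over $\mathbb Q$.

To obtain $G_{13}$, also join $A$ to $A'$, and add a nonadjacent pair joined to $A\cup A'$. The Faria eigenvalues become $1,3,4,5,6,8$, and the quotient polynomial becomes

$$
t(t^2-11t+20)(t^4-18t^3+105t^2-212t+104).
$$

The quartic has roots in $(0,1)$, $(2,3)$, $(6,7)$ and $(7,8)$. The quadratic is irreducible and has a root in $(8,9)$, so the two are coprime.

Thus $G_{11}$ and $G_{13}$ have simple spectrum, and neither has the eigenvalue $n$. In both, the eigenvectors that are odd under $A\leftrightarrow A'$, $B\leftrightarrow B'$ vanish at $z$. Corollary III.1 completes the odd case.

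For even $n\ge10$, join a new vertex $z'$ to all of $G_{n-1}$, as in [1, Thm. V.2]. The nonzero eigenvalues are $\sigma(G_{n-1})+1$ and $n$, and these are distinct. The unpaired vertex $z$ is not adjacent to all other vertices of $G_{n-1}$, because the complement of that graph is connected. So $z,z'$ are not twins, and $\{z,z'\}$ is not a cell of any AEP. A reduced eigenvector of $G_{n-1}$ vanishing at $z$ extends by zero to one vanishing at both $z$ and $z'$. Corollary III.1 applies again. ∎

Twin graphs on seven vertices were found in [1], so this proves the conjecture that twin graphs exist for all $n\ge7$.

**Remark III.2.** The random graph $G(k,1/2)$ has simple Laplacian spectrum with probability $1-o(1)$ [8, Thm. 1.2]. It and its complement are also connected with probability $1-o(1)$. Lemma III.1 therefore gives $(1-o(1))2^{\binom{n-8}{2}}$ labeled strongly uncontrollable graphs on $n$ vertices. Consequently, the number of isomorphism classes of such graphs is $2^{n^2/2-O(n\log n)}$.

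## IV. Strongly Uncontrollable Graphs and Satisfiability

As in [4], we encode a combinatorial problem in eigenvectors and apply the PBH test. We first describe a class of matrices whose eigenvectors can be transferred to an unweighted graph.

**Definition IV.1.** Let $J=U\sqcup T$ be a nonempty finite set, with weights $\omega_i=1$ on $U$ and $\omega_i=2$ on $T$. A *template* is a matrix $M$ indexed by $J$ with

$$
M_{ii}=d_i\in\mathbb Z,\qquad M_{ij}=\tau_{ij}\omega_j\quad(i\ne j),
$$

where $\tau_{ij}=\tau_{ji}\in\{0,\pm1\}$. It is *admissible* if its eigenvalues are distinct non-integers and the $2|T|$ numbers $d_i,d_i+2$ $(i\in T)$ are distinct.

A template is self-adjoint for $\langle x,x'\rangle_\omega=\sum_i\omega_ix_ix_i'$. Define

$$
Z(M)=\Big\{y\in\{0,\pm1\}^U:\ \sum_{u\in U}y_ux_u\ne0\ \text{ for every eigenvector }x\text{ of }M\Big\}.
$$

**Theorem IV.1.** *Given an admissible template $M$, one can construct, in time polynomial in $|J|+\max_i|d_i|$, a connected graph with simple spectrum and distinct vertices $u^+,u^-$ $(u\in U)$ such that*

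$$
Z(M)=\big\{(b_{u^+}-b_{u^-})_{u\in U}:\ b\text{ is binary and }(L,b)\text{ is controllable}\big\}.
$$

*In particular, this graph is strongly uncontrollable if and only if $Z(M)=\emptyset$.*

The graph is built in three steps. The first is a version of the two-fold lift of a signed graph (see [9]).

*Step 1.* For each $i\in J$, take sets $X_i^+$ and $X_i^-$ of $\omega_i$ vertices each, and put $X_i=X_i^+\cup X_i^-$. For $u\in U$, write $X_u^\pm=\{u^\pm\}$. For $i\in T$, insert an edge inside $X_i^+$. Join $X_i^\pm$ to $X_j^\pm$ if $\tau_{ij}=-1$, and to $X_j^\mp$ if $\tau_{ij}=1$.

*Step 2.* Put $\delta_i=\sum_{j\ne i}|\tau_{ij}|\omega_j$ and $D=2+\max_i(\delta_i-d_i)$. For each $i$, add $D+d_i-\delta_i\ge2$ new vertices, called *anchors*, and join them to $X_i$. Connect all the anchors $g_1,\dots,g_N$ by a path. The graph is now connected, and $X_i^\pm$ is a module with $D+d_i$ outside neighbors.

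*Step 3.* For $\ell=1,\dots,N$, add a path $P_\ell$ on $p_\ell$ vertices and join it to $g_\ell$.

The sets $X_i$, $\{g_\ell\}$ and $P_\ell$ form an AEP with $m=|J|+2N$ cells. Denote its quotient Laplacian by $K$. The space of all vectors is the orthogonal sum of four $L$-invariant subspaces:

- **(a)** The span of the Faria eigenvectors of the pairs $X_i^\pm$, $i\in T$. The eigenvalues are $D+d_i$ and $D+d_i+2$.
- **(b)** The vectors $\hat x$ that equal $\pm x_i$ on $X_i^\pm$ and vanish elsewhere, for $x\in\mathbb R^J$. Here $L$ acts as $M+DI$.
- **(c)** The vectors supported on the paths $P_\ell$ with sum zero on each.
- **(d)** The vectors constant on the cells. Here $L$ acts as $K$.

Let $f$ be the characteristic polynomial of $L$ on (a) and (b) together. It does not depend on the $p_\ell$, and its roots are distinct by admissibility. The following lemma is proved in the Appendix.

**Lemma IV.1.** *In polynomial time one can find distinct primes $p_\ell>2m+1$, of size $O(m\log m)$, such that $K$ has simple spectrum and no eigenvalue of $K$ is a root of $f$. Moreover, every eigenvector of $K$ is nonzero on some $P_\ell$.*

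*Proof of Theorem IV.1.* Choose the primes by Lemma IV.1. A path with $p=p_\ell$ vertices contributes to (c) the eigenvalues $3-2\cos\theta$, where $\theta=\pi j/p$ and $1\le j<p$. The corresponding eigenvectors are $\big(\cos((a-\tfrac12)\theta)\big)_{a=1}^p$.

These eigenvalues are distinct, and each has algebraic degree $(p-1)/2>m$. They therefore differ from those of the other paths, and from those in (a), (b) and (d), which have degree at most $m$. So $L$ has simple spectrum.

Suppose that $b$ splits all the pairs in (a), and put $y_u=b_{u^+}-b_{u^-}$. The indices in $T$ contribute nothing to $\langle\hat x,b\rangle$, so

$$
\langle\hat x,b\rangle=\sum_{u\in U}y_ux_u. \tag{2}
$$

Hence every controllable $b$ gives an element of $Z(M)$.

Conversely, let $y\in Z(M)$. Choose $b$ on the sets $X_i$ so that it splits the pairs in (a) and induces $y$. Set $b=0$ on the anchors. On $P_\ell$, let $b$ be the indicator of the first $h_\ell$ vertices, where $1\le h_\ell<p_\ell$.

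No eigenvector in (a) or (b) is orthogonal to $b$, by the splitting and by (2). For (c), primality of $p_\ell$ gives

$$
\sum_{a=1}^{h_\ell}\cos\big((a-\tfrac12)\theta\big)=\frac{\sin(h_\ell\theta)}{2\sin(\theta/2)}\ne0 .
$$

For each of the $m$ basis eigenvectors in (d), the inner product with $b$ is a nonconstant affine function of $(h_1,\dots,h_N)$, by Lemma IV.1. The product of these functions is a nonzero polynomial of degree $m$. Each $h_\ell$ has more than $m$ possible values, so the product is nonzero for some choice. For that choice, $(L,b)$ is controllable. ∎

We can now prove the main result.

**Theorem IV.2.** *Deciding whether a graph is strongly uncontrollable is coNP-complete. The problem remains coNP-complete for connected graphs with simple spectrum.*

*Proof.* Connectivity and simplicity of the spectrum can be tested in polynomial time. A controllable binary vector is verified by computing $\det[b,Lb,\dots,L^{n-1}b]$. So the problem is in coNP.

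For hardness we use formulas in which each clause has at most three literals, on distinct variables, and each variable occurs exactly twice unnegated and once negated. Satisfiability of such formulas is NP-complete by Tovey's reduction [10]. Indeed, list each clause of a 3-SAT instance twice, replace the occurrences of each variable by new variables linked in a cycle of implications, and negate new variables where necessary.

Let $\Phi$ be such a formula, with variables $\xi_1,\dots,\xi_k$. By Theorem IV.1, it suffices to build an admissible template $M$, with order and entries polynomial in $k$, such that $Z(M)\ne\emptyset$ exactly when $\Phi$ is satisfiable.

*Variables.* Consider the template

$$
M_*=\begin{bmatrix}
2&-2&0&0&0&0&2&-2\\
-1&3&-2&0&0&0&2&-2\\
0&-2&2&0&0&0&2&-2\\
0&0&0&-2&2&0&2&-2\\
0&0&0&1&-3&2&2&-2\\
0&0&0&0&2&-2&2&-2\\
1&2&2&1&2&2&-10&0\\
-1&-2&-2&-1&-2&-2&0&10
\end{bmatrix}.
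$$

Its first and fourth indices, called $u$ and $v$, have weight one. The others have weight two. Let $V_h$ be the invariant subspace generated by the vector $\beta_h$ in the table below. The last column spans the projection of $V_h$ onto the coordinates $(u,v)$.

| $h$ | $\beta_h$ | $M_*\beta_h$ | Spectrum on $V_h$ | Projection |
|---|---|---|---|---|
| 1 | $(0,1,-1,0,0,0,0,0)$ | $(-2,5,-4,0,0,0,0,0)$ | $2,\ 5$ | $(1,0)$ |
| 2 | $(0,0,0,0,1,-1,0,0)$ | $(0,0,0,2,-5,4,0,0)$ | $-2,\ -5$ | $(0,1)$ |
| 3 | $(1,1,1,1,1,1,1,1)$ | $0$ | $0$ | $(1,1)$ |
| 4 | $(0,0,0,0,0,0,1,-1)$ | $(4,4,4,4,4,4,-10,-10)$ | $\pm\sqrt{140}$ | $(1,1)$ |
| 5 | $(1,1,1,-1,-1,-1,0,0)$ | $0$ | $0$ | $(1,-1)$ |

The five subspaces are mutually orthogonal, their sum is $\mathbb R^8$, and $\|\beta_h\|_\omega^2\le14$.

Let $M_0=\bigoplus_{j=1}^k(M_*+30jI)$, and write $u_j,v_j,\beta_{j,h},V_{j,h}$ for the copies in block $j$. Different blocks have disjoint spectra, all within $[-\rho,\rho]$ for $\rho=30k+12$.

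*Clauses.* Divide the subspaces $V_{j,h}$ into groups. Each $V_{j,1}$ and each $V_{j,2}$ is a group by itself. Assign $V_{j,3}$ and $V_{j,4}$ to the two unnegated occurrences of $\xi_j$, and $V_{j,5}$ to the negated occurrence. The subspaces assigned to the literals of one clause form a group.

Number the groups $c=1,2,\dots$. Let $V^c$ be the sum of the subspaces in group $c$, and $\beta^c$ the sum of their generators. The members of a group come from different blocks. Hence $\beta^c$ has entries in $\{0,\pm1\}$ and generates $V^c$ under $M_0$. Also $\dim V^c\le6$ and $\|\beta^c\|_\omega^2\le42$.

Form $M$ from $M_0$ by adding, for each group, a new index $c$ of weight two. Set

$$
d_c=(3\rho)^7+30c,\qquad \tau_{ci}=\beta^c_i\ \text{ for each old index }i,
$$

and $\tau_{cc'}=0$ between new indices. By orthogonality,

$$
Mx=M_0x+\langle\beta^c,x\rangle_\omega\,e_c\quad(x\in V^c),\qquad Me_c=2\beta^c+d_ce_c .
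$$

So the whole space is the orthogonal sum of the rational invariant subspaces $W^c=V^c\oplus\mathbb Re_c$.

*Irreducibility.* The characteristic polynomial $f_c$ of $M$ on $W^c$ is monic with integer coefficients. We show that it is irreducible over $\mathbb Q$, by a dominant-root argument of the classical kind.

Let $x_a$ be an orthonormal eigenbasis of $M_0$ on $V^c$, with eigenvalues $\mu_a$, and put $P(t)=\prod_a(t-\mu_a)\in\mathbb Z[t]$. Then

$$
f_c=(t-d_c)P-Q,\qquad Q=2\sum_a\langle\beta^c,x_a\rangle_\omega^2\prod_{a'\ne a}(t-\mu_{a'}).
$$

Since $\beta^c$ generates $V^c$, the $\mu_a$ are distinct and every $\langle\beta^c,x_a\rangle_\omega$ is nonzero. Thus $f_c$ and $P$ have no common root.

The coupling between $V^c$ and $e_c$ has norm $\sqrt2\,\|\beta^c\|_\omega<10$. By Weyl's inequality, one root of $f_c$ lies within $10$ of $d_c$, and every other root $\theta$ satisfies $|\theta|\le2\rho$. For each of these other roots,

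$$
0<|P(\theta)|=\frac{|Q(\theta)|}{|\theta-d_c|}\le\frac{84(3\rho)^5}{(3\rho)^7-2\rho}<1 .
$$

If $f_c$ were reducible, some nonconstant monic integer factor would have only roots of this kind. Its resultant with $P$ would be a nonzero integer of absolute value less than one, which is impossible.

*Admissibility.* The $f_c$ are irreducible of degree at least two, and their largest roots are different. So the eigenvalues of $M$ are distinct non-integers.

In block $j$, the diagonal entries at indices of weight two are $30j+\{\pm2,\pm3,\pm10\}$. No two of all these numbers and the $d_c$ coincide or differ by two. Hence $M$ is admissible. It has order $O(k)$ and entries of size $O(k^7)$.

*Correctness.* Extend $y\in\{0,\pm1\}^U$ by zero on $T$. The set

$$
\{x\in W^c:\ \langle y,M^ax\rangle_\omega=0\text{ for all }a\ge0\}
$$

is a rational invariant subspace. By irreducibility it is $\{0\}$ or $W^c$. So $y$ is orthogonal to an eigenvector in $W^c$ exactly when $y\perp W^c$, that is, when $y$ is orthogonal to every subspace in group $c$.

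By the table, the groups $\{V_{j,1}\}$ and $\{V_{j,2}\}$ therefore require $y_{u_j},y_{v_j}\in\{\pm1\}$. For such $y$, declare $\xi_j$ true if $y_{u_j}=y_{v_j}$, and false otherwise. Every truth assignment arises in this way.

Again by the table, $y$ fails to be orthogonal to the subspace assigned to a literal exactly when that literal is true. Hence $y\in Z(M)$ if and only if the assignment satisfies $\Phi$. ∎

**Remark IV.1.** The proof gives more than an equivalence. As $b$ ranges over the controllable binary vectors, the assignments "$\xi_j$ is true if $b_{u_j^+}=b_{v_j^+}$" are exactly the satisfying assignments of $\Phi$.

## V. Uncontrollability under the Addition of Twins

The graphs of Section IV have many unpaired vertices. We now add twin pairs without changing whether the graph is strongly uncontrollable. The construction alternates unions and joins, as for the threshold graphs studied in [6].

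Given a graph $Y$, perform $r$ rounds. In each round, add two isolated vertices, and then add an adjacent pair joined to everything already present. After the last round, add a vertex $z$ joined to $Y$ only. Call the result $Y_r$.

**Lemma V.1.** *Let $Y$ be connected with $k\ge2$ vertices and simple spectrum, and let $r_0\ge4k^2$ be an integer. For some $r\in\{r_0,\dots,r_0+k-1\}$, the graph $Y_r$ has simple spectrum. For every such $r$, it is strongly uncontrollable if and only if $Y$ is.*

*Proof.* Consider first the graph before $z$ is added, and its quotient Laplacian $K_0$ on $Y$ and the $2r$ pairs. If a pair was added after $N$ earlier vertices, take the vector equal to $2$ on those vertices, $-N$ on the pair, and $0$ elsewhere. By the description of modules in Section II, this is an eigenvector.

In round $j$, its eigenvalue is $2(r-j+1)$ for the first pair and $k+2r+2j$ for the second. In both cases this is also the Faria eigenvalue of the pair. These numbers form the set

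$$
\Lambda=\{2,4,\dots,2r\}\cup\{k+2r+2,\ k+2r+4,\dots,k+4r\}.
$$

Put $w_N=k/N-k/(N+2)$. Formula (1), for $K_0$ at the cell $Y$, reads

$$
F_r(t):=\frac{\psi(t)}{\phi(t)}=\frac{k}{(k+4r)\,t}+\sum_{j=1}^r\left(\frac{w_{k+4j-4}}{t-2(r-j+1)}+\frac{w_{k+4j-2}}{t-k-2r-2j}\right).
$$

The residues are positive and sum to one.

After $z$ is added, the quotient has characteristic polynomial $(t-k)\phi-t\psi$. Put $S_r(t)=k/t+F_r(t)$. The equation $S_r(t)=1$ has one solution between each two consecutive poles and one beyond the last. These $2r+1$ numbers and $0$ are all the eigenvalues of the quotient, and none lies in $\Lambda$.

The other eigenvalues of $Y_r$ are $\Lambda$ and $\sigma(Y)+2r+1$, and these two sets are disjoint. So a repeated eigenvalue requires $S_r(2r+1+\mu)=1$ for some $\mu\in\sigma(Y)$. With $a=2r+1+\mu$ and $N=k+4r$, we have

$$
S_r(a)-S_{r+1}(a+2)=\frac{k+\frac{k}{N+2}}{a}-\frac{k+\frac{k}{N+4}}{a+2}+\frac{w_{N+2}}{N+2-a}>0 .
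$$

Each of the $k-1$ values of $\mu$ therefore excludes at most one $r$. This proves the first claim.

If $Y$ is strongly uncontrollable, then every binary vector on $Y$ is orthogonal to an eigenvector of $L(Y)$ with sum zero. Such eigenvectors extend by zero to $Y_r$, so $Y_r$ is strongly uncontrollable.

Conversely, let $b$ be a controllable binary vector for $Y$, and put $\eta=\sum_{u\in Y}(2b_u-1)$. Extend $b$ by splitting each new pair and setting $b_z=1$. Only the quotient eigenvectors $x$ with eigenvalue $\lambda\ne0$ need to be checked. They satisfy

$$
2\langle x,b\rangle=\eta\,x(Y)+x(z),\qquad (k-\lambda)\,x(z)=k\,x(Y).
$$

Here $x(z)\ne0$. Otherwise $x(Y)=0$, and $x$ would restrict to an eigenvector of $K_0$, giving $\lambda\in\Lambda$.

Suppose that $\langle x,b\rangle=0$. Then $\eta\ne0$ and $\lambda=k+k/\eta$. A rational eigenvalue is an integer, so $\lambda\in\{1,\dots,2k\}\setminus\{k\}$. It follows that

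$$
|F_r(\lambda)|=|1-k/\lambda|\ge\frac1{2k}.
$$

The poles of $F_r$ in $[0,r]$ are at distance at least one from $\lambda$. Apart from $0$, they come from rounds $j\ge r/2+1$, so by telescoping their residues sum to at most $k/(2r)$. All other poles are at distance at least $r/2$ from $\lambda$. Hence

$$
|F_r(\lambda)|\le\frac{k+4}{2r}<\frac1{2k},
$$

a contradiction. So the extended vector is controllable. ∎

The exponential time hypothesis [11] implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem V.1.** *Consider the recognition of strongly uncontrollable graphs among connected $n$-vertex graphs with simple spectrum and at most $\kappa(n)$ unpaired vertices.*

1. *If $\kappa(n)=O(\log n)$, the problem can be solved in polynomial time.*
2. *If $\kappa(n)=n^\varepsilon$ for a fixed $\varepsilon>0$, it is coNP-complete.*
3. *There is a constant $C$ such that, under the exponential time hypothesis, it has no polynomial-time algorithm for $\kappa(n)=(\log_2n)^C$.*

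*Proof.* Part 1 follows from Theorem III.1.

Let $Y$ be a graph produced by the reduction in Theorem IV.2, with $k$ vertices. The graph $Y_r$ has $k+4r+1$ vertices, of which at most $k+1$ are unpaired. A suitable $r$ in Lemma V.1 can be found by testing the $k$ candidates. Taking $r_0=\max\{4k^2,(k+1)^{\lceil1/\varepsilon\rceil}\}$ proves part 2.

A 3-SAT instance on $\nu\ge2$ variables has $O(\nu^3)$ distinct clauses, so $k+1\le\nu^a$ for an absolute constant $a$. Take $r_0=\max\{4k^2,2^{\lceil\sqrt\nu\rceil}\}$. Then $n=2^{O(\sqrt\nu)}$ and $k+1\le(\log_2n)^{2a}$. With $C=2a$, a polynomial-time algorithm would solve 3-SAT in time $2^{O(\sqrt\nu)}$. This proves part 3. ∎

## VI. Conclusion

For a connected graph with simple Laplacian spectrum, strong uncontrollability is determined by the values of the reduced eigenvectors on the unpaired vertices. This gives a complete and efficient test for twin graphs, among which strongly uncontrollable examples occur at every order $n\ge8$. In general the property is coNP-complete, even when all but $n^\varepsilon$ vertices have twins.

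Our constructions use vertex degrees to adjust the diagonal of the Laplacian. They do not decide the conjecture in [1] that no graph is strongly uncontrollable for the adjacency matrix. We also do not know whether a strongly uncontrollable graph must contain a twin pair.

## Appendix: Proof of Lemma IV.1

Let $K_\ell$ be the quotient Laplacian after $P_1,\dots,P_\ell$ have been added, so that $K=K_N$. We choose the primes in order.

*Choice of $p_\ell$.* Let $\phi$ be the characteristic polynomial of $K_{\ell-1}$, and $\psi$ that of $K_{\ell-1}$ with row and column $g_\ell$ deleted. Adding a path on $p$ vertices raises the diagonal entry at $g_\ell$ by $p$. It also creates a diagonal entry $1$ and two off-diagonal entries, $-p$ and $-1$. The new characteristic polynomial is therefore

$$
(t-1)\phi-p\,t\psi=H\,(A-pB),
$$

where $H$ is the monic greatest common divisor of $(t-1)\phi$ and $t\psi$, and $HA=(t-1)\phi$, $HB=t\psi$.

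The polynomials $A$ and $B$ are coprime and have different degrees. In particular, $W=A'B-AB'$ is nonzero. We require

$$
\gcd\big(A-pB,\ (t-1)\,\phi\,f\,W\big)=1. \tag{3}
$$

The second polynomial has degree at most $6m$. Since $A$ and $B$ have no common root, each of its roots excludes at most one value of $p$. Fewer than $m$ primes have already been used. So an unused prime satisfying (3) occurs among the first $7m$ primes above $2m+1$.

These primes have size $O(m\log m)$, and (3) can be tested exactly in polynomial time. Let $p_\ell$ be such a prime. A multiple root of $A-p_\ell B$ would be a root of $W$, so all roots of $A-p_\ell B$ are simple.

*Eigenvalues other than $0$ and $1$.* Call $\lambda\notin\{0,1\}$ *bad at stage $\ell$* if it is an eigenvalue of $K_\ell$ that is repeated or is a root of $f$.

Let $\lambda$ be bad at stage $\ell\ge1$. By (3), each root of $A-p_\ell B$ is a simple eigenvalue of $K_\ell$ and is not a root of $f$. So $\lambda$ is not such a root. Its multiplicity in $K_\ell$ is therefore

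$$
\operatorname{ord}_\lambda H=\min\{\operatorname{ord}_\lambda\phi,\ \operatorname{ord}_\lambda\psi\}.
$$

Let $E$ be the $\lambda$-eigenspace of $K_{\ell-1}$, and let $E_0=\{x\in E:x(g_\ell)=0\}$. By (1), $\psi/\phi$ has a simple pole at $\lambda$ if $E_0\ne E$, and no pole there otherwise. In both cases the minimum above equals $\dim E_0$.

Every vector in $E_0$, extended by zero on $P_\ell$, lies in the $\lambda$-eigenspace of $K_\ell$. By the dimension count, these extensions form the whole eigenspace. Since $\dim E\ge\dim E_0$, the number $\lambda$ is also bad at stage $\ell-1$.

By descending induction, an eigenvector for a number that is bad at stage $N$ vanishes on all anchors and all paths. Its equation at an anchor of $X_i$ then gives $x(X_i)=0$, for every $i$. This is impossible, so no number is bad at stage $N$.

*The values $0$ and $1$.* The graph is connected, so $0$ is a simple eigenvalue of $L$. It occurs in (d), and hence is simple in $K$ and is not a root of $f$.

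For any eigenvector $x$ of $K$ with eigenvalue $\lambda$, the equation at $P_\ell$ is

$$
(1-\lambda)\,x(P_\ell)=x(g_\ell). \tag{4}
$$

If $\lambda=1$, then $x$ vanishes on all anchors. Its restriction to $X=\bigcup_iX_i$ is then fixed by the principal submatrix of $L$ on $X$. That submatrix is the Laplacian of the induced subgraph plus a diagonal matrix with entries at least two. Hence $x=0$ on $X$, and the equations at the anchors give $x(P_\ell)=0$ for all $\ell$. So $1$ is not an eigenvalue of $K$.

Finally, suppose that an eigenvector of $K$ vanishes on every $P_\ell$. By (4) it vanishes on the anchors, and the equations at the anchors make it vanish on every $X_i$. This contradiction proves the last claim. ∎
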